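# Input-Independent Quantization Noise at Low Fixed Rates: The Cost of Keeping Side Information at the Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtractive dithering turns the quantization error of a gradient into independent noise. Nested quantization keeps this property when only the server holds side information. We determine how far these two facts extend below one bit per coordinate.

Each of $P$ workers holds a vector in $\mathbb R^n$ within Euclidean distance $1$ of its own arbitrary reference vector, and sends at most $b$ bits. All parties share a random seed. The server knows the references and must estimate the sum with an error whose law is *exactly* the same for all inputs. For $C\log_2(2nP)\le b\le n/2$, where $C$ is an absolute constant, the least mean squared error is $\Theta(Pn/b+n^2/b^2)$ if the workers know their references, and $\Theta(Pn^2/b^2)$ if they do not. The first bound is attained with exactly Gaussian error. The second also holds for a single common reference, provided that the workers use independent seeds.

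## 1 Introduction

In distributed training, workers compress their stochastic gradients before a server adds them. The compression error usually depends on the gradients. Abdi and Fekri [1] proposed dithered quantized stochastic gradients (DQSG), whose error, up to a scale factor, is independent of the gradient. They also proposed a nested version (NDQSG), which the server decodes using a nearby vector that the worker never sees. When that vector is close enough, NDQSG has the same error as DQSG with the same step size. As fixed-length codes, both schemes use at least one bit per coordinate. We ask how small independent noise can be at lower rates, and whether hiding the side information from the workers is then still free.

Later work falls into two groups. The first controls only the mean squared error. Suresh et al. [2] studied this problem without side information. Davies et al. [3] and Mayekar, Suresh and Tyagi [4] used lattice and modulo quantizers to exploit nearby vectors at the decoder. For $P$ workers in dimension $n$, with references at distance at most $1$ and $\log\log P\lesssim b\le n$ bits each, the scheme of [4] estimates the sum with mean squared error $O((Pn/b)\log\log P)$. Its workers do not know the references.

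The second group prescribes the law of the error, as differential privacy and Langevin sampling require. Hegazy et al. [5] formulated this requirement for the aggregate of many workers. Their fixed-length quantizers are scalar, so they also use at least one bit per coordinate. Liu et al. [6] obtained exactly Gaussian error of mean square $O(Pn/b)$ on the unit ball, but there $b$ is the *expected* message length. The monograph [7] surveys the underlying theory of channel simulation.

**Our Contributions.** We require both an exactly input-independent error and a worst-case budget of $b$ bits, where $C\log_2(2nP)\le b\le n/2$. Each input lies within Euclidean distance $1$ of its reference.

- If the workers know their references and share a seed, the optimal error is $\Theta(Pn/b+n^2/b^2)$. Independence costs $n^2/b^2$, and this cost is paid once for all workers together.
- If each worker has its own reference, known only to the server, the optimal error is $\Theta(Pn^2/b^2)$. Every worker pays the cost, even with correlated dithers and joint decoding.
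- The second result also holds for one common reference if, as in [1], the workers have independent seeds.

Hiding per-worker references therefore multiplies the optimal error by $\Theta(\min\{P,n/b\})$. To our knowledge, both the joint construction (Theorem 7) and the lower bound (Theorem 10) are new. The single-worker bounds that accompany them combine known methods, which we credit where they are used.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal K$ for the closed unit ball of $\mathbb R^n$, and $|A|$ for the volume of a set $A$. The Fourier transform is $\hat f(\theta)=\int e^{i\langle\theta,z\rangle}f(z)\,dz$, and likewise for measures. A message takes at most $M$ values, and
$$b=\log_2M,\qquad B=\ln M.$$
Constants in $O$, $\Omega$ and $\Theta$ are absolute. We often use $\Pr(|G|>t)\le e^{-t^2/2}$ for $G\sim\mathcal N(0,1)$.

## 2 Preliminaries

### 2.1 Exact Protocols

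Worker $p$ holds $g_p\in\mathbb R^n$, and the server holds references $y=(y_1,\dots,y_P)$. An input is *admissible* if $z_p=g_p-y_p\in\mathcal K$ for all $p$. The references are otherwise arbitrary.

A seed $U$, independent of the input, is known to everyone. Any private randomness is included in $U$. Worker $p$ sends $m_p\in\{1,\dots,M\}$, and the server computes an estimate $\hat S$ from
$$T=(y,U,m_1,\dots,m_P).$$
All maps are measurable. A protocol is *informed* if $m_p$ is a function of $(g_p,y_p,U)$, and *blind* if it is a function of $(g_p,U)$ alone.

**Definition (Exact protocol).** A protocol is *exact* if the error $e=\hat S-\sum_pg_p$ has the same law $\mu$ for all admissible inputs. Its *cost* is $V=\mathbb E\|e\|^2$. The infimal costs of exact informed and exact blind protocols are denoted by $V_{\rm inf}$ and $V_{\rm blind}$.

This is the aggregate independent-noise property of [5], with $\mu$ left to the designer. Only the error of the sum is constrained. Clearly $V_{\rm inf}\le V_{\rm blind}$.

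#### 2.1.1 Relationship with Dithered and Nested Quantization

DQSG with scale factor $1$, applied to $z_p$, is an exact informed protocol by Schuchman's theorem [8]. NDQSG with shrinkage factor $1$ and step sizes satisfying $\Delta_2-\Delta_1>2$ decodes every admissible input correctly [1, Thm. 6]. It is an exact blind protocol.

### 2.2 Two Known Tools

The first tool is a standard bound on what short messages reveal; compare [9].

**Lemma 1.** *Let the coordinates of $z_1,\dots,z_P$ be i.i.d., either $\mathcal N(0,\tau)$ or uniform on $\{\pm\sqrt\tau\}$, and independent of $(y,U)$. Put $Z=\sum_pz_p$ and $N=Pn\tau$. For every protocol,*
$$D:=\mathbb E\|Z-\mathbb E[Z\mid T]\|^2\ge N(1-2B/n).$$

The second is Krivine's construction for Grothendieck's inequality [10]. Regev and Toner [11] used the same idea to simulate quantum correlations exactly.

**Lemma 2.** *There are jointly distributed random functions $\chi_+,\chi_-:\mathcal K\to\{\pm1\}$ such that, for all $x,x'\in\mathcal K$,*
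$$\Pr\big(\chi_+(x)=1,\ \chi_-(x')=-1\big)=\tfrac14-\tfrac18\langle x,x'\rangle .$$

All proofs, including those of these two lemmas, are in the appendices.

## 3 Distributed Training with Independent Quantization Noise

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $C\log_2(2nP)\le b\le n/2$,*
$$V_{\rm inf}=\Theta\!\left(\frac{Pn}{b}+\frac{n^2}{b^2}\right),\qquad V_{\rm blind}=\Theta\!\left(\frac{Pn^2}{b^2}\right).$$
*If moreover $b/\log(2nP)\to\infty$ and $b/n\to0$, then*
$$\left(\tfrac12-o(1)\right)\frac{Pn^2}{B^2}\le V_{\rm blind}\le(1+o(1))\frac{Pn^2}{B^2}.$$

We first identify the cost for one worker. We then show that informed workers can share it and that blind workers cannot.

### 3.1 The Cost for One Worker

**Theorem 4.** *(i) For $M\ge2$, every exact protocol has*
$$V\ge\frac n{n+2}\,\big(M^{1/n}-1\big)^{-2}.$$
*(ii) For every $\rho>0$ there is an exact blind protocol, in which the workers use independent seeds, with*
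$$M\le C_0n^6(1+1/\rho)^n,\qquad V\le P(\rho^2+1/n).$$
*Here $C_0$ is an absolute constant.*

Part (i) combines the max-information bound for exact simulation [7, 12] with the Brunn–Minkowski inequality, which was applied in a similar way to deterministic rounding in [13]. Part (ii) bins a Poisson codebook, in the spirit of [14].

For $n=P=1$, the bound in (i) equals $\Delta^2/12$ with $\Delta=2/(M-1)$, so the scalar dithered quantizer is optimal. For $P=1$, $b=O(n)$ and $b/\log(2n)\to\infty$, both $V_{\rm inf}$ and $V_{\rm blind}$ are asymptotic to $(2^{b/n}-1)^{-2}$. In this regime a single worker loses nothing by being blind.

### 3.2 Sharing the Cost among Informed Workers

A worker can cheaply simulate a Gaussian whose tails are cut off in one direction. For $z\in\mathcal K$, let $u(z)=z/\|z\|$, with $u(0)$ a fixed unit vector. Let $a_z$ be the density of $w\sim\mathcal N(z,I/\beta)$ conditioned on $|\langle w-z,u(z)\rangle|\le2$.

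**Lemma 5.** *For $\beta\ge2$, a worker who knows $z\in\mathcal K$ can produce a vector $w\sim a_z$, known to both itself and the server, using at most $8n^2e^{3\beta}$ message values.*

To restore the missing tails, a worker would occasionally have to add a correction along $u(z)$. The next lemma delivers the sum of all corrections under a single Gaussian noise. It succeeds only rarely, but its success probability does not depend on the corrections.

**Lemma 6.** *Let $s>0$ and $L_1,\dots,L_P\ge0$ be public, and put $L=\sum_pL_p$. Suppose worker $p$ knows a vector $c_p$ with $\|c_p\|\le L_p$. There is a procedure in which each worker sends one bit and the server holds a random vector $v$, with the following properties.*

*P1. All bits equal $1$ with a probability $\eta$ that depends only on $n,s,L_1,\dots,L_P$, and*
$$\eta\ge\exp\!\big(-L\sqrt n/s-4L^2/s^2\big).$$

*P2. Given that all bits equal $1$, $v\sim\mathcal N(\sum_pc_p,\,s^2I)$.*

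We attempt each pattern of corrections $1/\eta$ times as often as it is needed. Gaussian tails are light enough to allow this. Fix $\beta\ge\ln(8P)$ and put
$$s^2=\frac{64n}{\beta^2}+\frac{128P}{\beta},\qquad \Gamma=\mathcal N(0,I_P/\beta),\qquad \mathcal E=\{\xi\in\mathbb R^P:\max_p|\xi_p|>2\}.$$
Let $\eta(\xi)$ be the probability in Lemma 6 for $L_p=2|\xi_p|\,\mathbf 1\{|\xi_p|>2\}$. Appendix D shows that
$$\int_{\mathcal E}\eta(\xi)^{-1}\,\Gamma(d\xi)\le1.\tag{1}$$

> **Algorithm 1: Aggregation with exactly Gaussian error.** The steps use independent parts of the seed.
>
> **Initialization**
> - Draw $\xi\in\mathcal E$ from the sub-probability measure $\eta(\xi)^{-1}\Gamma(d\xi)$. With the remaining probability, declare the round *idle*.
>
> **Workers** $p=1,\dots,P$
> - Send $w_p\sim a_{z_p}$ by Lemma 5, and put $u_p=u(z_p)$.
> - If the round is not idle, send the bit of Lemma 6 for
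> $$c_p(\xi)=\mathbf 1\{|\xi_p|>2\}\,\big(\xi_p-\langle w_p-z_p,u_p\rangle\big)\,u_p.$$
>
> **Server**
> - If the round is not idle and all bits equal $1$, take $v$ from Lemma 6. Otherwise draw a fresh $v\sim\mathcal N(0,s^2I)$.
> - Output $\hat S=\sum_p(y_p+w_p)+v$.

**Theorem 7.** *For all $n,P\ge1$ and $\beta\ge\ln(8P)$, Algorithm 1 is an exact informed protocol with $M\le16n^2e^{3\beta}$ and*
$$e\sim\mathcal N\!\left(0,\Big(\frac{64n}{\beta^2}+\frac{129P}{\beta}\Big)I\right).$$

### 3.3 Blind Workers Cannot Share the Cost

The idea of the lower bound is that a blind protocol which is exact on the unit ball must also be nearly exact on much larger Gaussian inputs. Their norm is of order $\sqrt{n/b}$. Applying Lemma 1 at that scale gains a factor of order $n/b$.

Let $\gamma$ be the density of $\mathcal N(0,\tau I)$ on $\mathbb R^n$, and put $\varepsilon=2e^{-1/(2\tau)}$. We imitate $\gamma$ by a *signed* density on $\mathcal K$. The construction writes the heat kernel as an average of wave kernels, following Cheeger, Gromov and Taylor [15].

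**Lemma 8.** *There is a smooth function $\nu$ supported in $\mathcal K$ such that $|\hat\nu|\le1$ and $|\hat\nu-\hat\gamma|\le\varepsilon$ on $\mathbb R^n$.*

The error $\varepsilon$ does not depend on $n$, although $\gamma$ is concentrated near radius $\sqrt{n\tau}$. After a random translation, a partition into few cells can barely distinguish $\nu$ from $\gamma$.

**Lemma 9.** *There is a cube $Q$, depending only on $\nu$ and $\gamma$, such that for every measurable partition $A_1,\dots,A_M$ of $\mathbb R^n$ and every $\theta\in\mathbb R^n$,*
$$\frac1{|Q|}\int_Q\sum_{m=1}^M\left|\int\mathbf 1_{A_m}(y+z)\,e^{i\langle\theta,z\rangle}\,(\nu-\gamma)(z)\,dz\right|dy\le2\sqrt M\,\varepsilon .$$

Blindness enters here, because the partition is not allowed to depend on $y$.

**Theorem 10.** *Let $n,P,M\ge1$. Suppose that a blind protocol satisfies one of the following conditions.*

*(a) It is exact.*

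*(b) Its error has the same law for all admissible inputs with $y_1=\dots=y_P$. The seed consists of independent parts $U_0,U_1,\dots,U_P$, all known to the server, and worker $p$ uses only $U_p$.*

*Then*
$$V\ge\frac{Pn}{B+2\ln(480Pn^2)}\left(\frac n{2B+1}-1\right).$$

Condition (b) reflects the setting of [1], where one estimate of the true gradient serves as side information and each worker has its own seed. The protocol of Theorem 4(ii) satisfies (b). Hence the estimates for $V_{\rm blind}$ in Theorem 3 hold in that setting too.

## 4 Comparison and Consequences

Table 1 compares the results with the closest earlier bounds.

**Table 1:** Mean squared error of the sum, for $C\log_2(2nP)\le b\le n/2$.

| Error law | Bit budget | Informed | Blind |
|---|---|---|---|
| Unconstrained [4] | worst case | $O(\frac{Pn}{b}\log\log P)$ | $O(\frac{Pn}{b}\log\log P)$ |
| Exact [6] | expected | $O(\frac{Pn}{b})$ | not treated |
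| Exact (Theorem 3) | worst case | $\Theta(\frac{Pn}{b}+\frac{n^2}{b^2})$ | $\Theta(\frac{Pn^2}{b^2})$ |

**Training time.** Suppose that the $g_p$ are independent, admissible stochastic gradients with variance at most $\sigma_g^2$, and that $\mu$ is centered. Then $\hat S/P$ is a stochastic gradient with variance at most $\sigma_g^2/P+V/P^2$. The iteration bound in [1, Thm. 5] is proportional to such a variance bound. In the range of Theorem 3 with $P\ge n/b$, the best quantization term is of order $n/(Pb)$ for informed workers and $n^2/(Pb^2)$ for blind workers.

**Prescribed Gaussian noise.** The server can always add more Gaussian noise. By Theorem 7, informed workers can therefore realize the error $\mathcal N(0,\sigma^2I)$ exactly with
$$b=O\!\left(P/\sigma^2+\sqrt n/\sigma+\log(2nP)\right)$$
bits each in the worst case. In the range of Theorem 3, the first two terms are necessary.

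**The role of exactness.** The quadratic terms require both exactness and a worst-case budget. Lemma 5 alone gives an informed protocol whose error is within total variation distance $Pe^{-2\beta}$ of $\mathcal N(0,(P/\beta)I)$.

## 5 Conclusion

For inputs within Euclidean distance $1$ of their references and $C\log_2(2nP)\le b\le n/2$, we found the least variance of exactly input-independent aggregate noise up to constant factors. Informed workers with a shared seed pay for independence once, whereas blind workers with separate references each pay for it.

Three questions remain open. We do not know the optimal blind cost when the workers have *both* a common reference and a common seed. The asymptotic constant for blind protocols is determined only within a factor of two. Finally, our encoders search codebooks of size exponential in $b$, and we do not know whether efficient encoders attain the same bounds.

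## References

[1] A. Abdi and F. Fekri, "Nested dithered quantization for communication reduction in distributed training," arXiv:1904.01197, 2019.

[2] A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan, "Distributed mean estimation with limited communication," *ICML*, 2017.

[3] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," *ICLR*, 2021.

[4] P. Mayekar, A. T. Suresh and H. Tyagi, "Wyner-Ziv estimators: Efficient distributed mean estimation with side information," *AISTATS*, 2021.

[5] M. Hegazy, R. Leluc, C. T. Li and A. Dieuleveut, "Compression with exact error distribution for federated learning," *AISTATS*, 2024.

[6] Y. Liu, W.-N. Chen, A. Özgür and C. T. Li, "Universal exact compression of differentially private mechanisms," arXiv:2405.20782, 2024.

[7] C. T. Li, "Channel simulation: Theory and applications to lossy compression and differential privacy," *Found. Trends Commun. Inf. Theory*, vol. 21, no. 6, 2024.

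[8] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, 1964.

[9] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, vol. 21, 2020.

[10] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[11] O. Regev and B. Toner, "Simulating quantum correlations with finite communication," *FOCS*, 2007.

[12] T. S. Cubitt, D. Leung, W. Matthews and A. Winter, "Zero-error channel capacity and simulation assisted by non-local correlations," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran, "Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma," preprint, 2023.

[14] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

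[15] J. Cheeger, M. Gromov and M. Taylor, "Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds," *J. Differential Geom.*, vol. 17, 1982.

[16] A. Beskos, O. Papaspiliopoulos and G. O. Roberts, "Retrospective exact simulation of diffusion sample paths with applications," *Bernoulli*, vol. 12, 2006.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** In both cases $\mathbb Ee^{\langle\theta,z_p\rangle}\le e^{\tau\|\theta\|^2/2}$. Fix $(y,U)$, so that $m_p$ is a function of $z_p$. Suppose a value of $m_p$ has probability $q>0$ and gives $z_p$ the conditional mean $x$. Jensen's inequality gives $qe^{\langle\theta,x\rangle}\le e^{\tau\|\theta\|^2/2}$. Taking $\theta=x/\tau$ yields $\|x\|^2\le2\tau\ln(1/q)$.

The entropy of $m_p$ is at most $B$, so
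$$\mathbb E\big\|\mathbb E[z_p\mid y,U,m_p]\big\|^2\le2\tau B.$$
Given $T$, the $z_p$ are independent, and the law of $z_p$ depends only on $(y,U,m_p)$. Their conditional variances add, so $D\ge P(n\tau-2\tau B)$. ∎

**Lemma 2.** Put $r_k^2=(\pi/4)^{2k+1}/(2k+1)!$. Let $G_k\in(\mathbb R^n)^{\otimes(2k+1)}$ and $G_+,G_-\in\mathbb R$ be independent standard Gaussians. Since $\sinh(\pi/4)<1$, we may define
$$X_\pm(x)=\sum_{k\ge0}(\pm1)^kr_k\langle G_k,x^{\otimes(2k+1)}\rangle+\sqrt{1-\sinh(\pi\|x\|^2/4)}\;G_\pm .$$
The series converges uniformly on $\mathcal K$ almost surely, because $\sum_kr_k\mathbb E\|G_k\|<\infty$.

The variables $X_+(x)$ and $X_-(x')$ are jointly Gaussian and centered, with variance $1$ and correlation $\sin(\frac\pi4\langle x,x'\rangle)$. Let $\chi_\pm=\operatorname{sign}X_\pm$. These signs have mean zero, and the Gaussian arcsine formula gives
$$\mathbb E\,\chi_+(x)\chi_-(x')=\tfrac2\pi\arcsin\sin\big(\tfrac\pi4\langle x,x'\rangle\big)=\tfrac12\langle x,x'\rangle .$$
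The required probability is $\frac14\mathbb E(1+\chi_+(x))(1-\chi_-(x'))$. ∎

## Appendix B: Proof of Theorem 4

**Part (i).** Assume $V<\infty$. Fix $y=0$ and $g_2=\dots=g_P=0$, so that $\hat S=F(m_1,U)$ for some map $F$. Let $\Lambda$ be the sum over $m$ of the laws of $F(m,U)$. It has mass $M$, and it dominates the law of $x+e$ for every $x\in\mathcal K$.

Convolve $\mu$ and $\Lambda$ with $\mathcal N(0,\delta I)$ to obtain continuous densities $f$ and $h$. Then $f(v-x)\le h(v)$ for all $v\in\mathbb R^n$ and $x\in\mathcal K$. For $0<t<\sup f$, put $E_t=\{f>t\}$ and define $\rho_t$ by $|E_t|=|\rho_t\mathcal K|$. Since $E_t+\mathcal K\subseteq\{h>t\}$, the Brunn–Minkowski inequality gives
$$M\ge\int|E_t+\mathcal K|\,dt\ge\int(1+1/\rho_t)^n\,|E_t|\,dt .$$
A centered ball has the least second moment among sets of its volume. Therefore
$$V+n\delta=\int\!\!\int_{E_t}\|v\|^2\,dv\,dt\ge\frac n{n+2}\int\rho_t^2\,|E_t|\,dt .$$
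The measure $|E_t|\,dt$ has mass $1$, and $r\mapsto(1+r^{-1/2})^n$ is convex and decreasing. By Jensen's inequality,
$$M\ge\Big(1+\big(\tfrac{n+2}n(V+n\delta)\big)^{-1/2}\Big)^n.$$
Let $\delta\to0$ and rearrange.

**Part (ii).** Consider one worker with input $g$ and reference $y$. It sends two messages, formed with independent randomness.

*Backup message.* Let $\ell=4(n+1)$, and let the dither $d$ be uniform on $[0,\ell)^n$. For $k=0,\dots,n$, consider the grid of cubes with vertex set $\ell\mathbb Z^n+4k(1,\dots,1)$. Each coordinate of $g+d$ is at distance less than $2$ from the walls of at most one grid. Hence some grid has all its walls at distance at least $2$ from $g+d$. The worker sends the least such $k$.

In that grid, $y+d$ and $g+d$ lie in the same cube. The backup estimate is the center of this cube minus $d$. Its error is a function of $g+d$ modulo $\ell\mathbb Z^n$, so the law of the error does not depend on the input. Its squared norm is at most $4n(n+1)^2$.

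*Main message.* Put
$$H=8n^2(n+1)^2,\qquad a=\ln H,\qquad M'=\lceil Ha(1+1/\rho)^n\rceil .$$
The seed contains a Poisson process on $\mathbb R^n$ of intensity $a/|\rho\mathcal K|$. Each point has an independent uniform color in $\{1,\dots,M'\}$ and an independent uniform priority in $[0,1]$.

The worker sends the color of the point of highest priority in $A=g+\rho\mathcal K$, or reports that $A$ contains no point. If exactly one point of $A'=y+(\rho+1)\mathcal K$ has the received color, the server outputs that point. It is the worker's point, since $A\subseteq A'$. In all other cases the server outputs the backup estimate.

Whether the backup is used is determined by the numbers of points in $A$ and $A'\setminus A$, together with their colors and priorities. The law of these data does not depend on the input. Given these data, the worker's point is uniform on $A$. Thus the protocol is exact.

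The backup is used with probability at most $e^{-a}+a(1+1/\rho)^n/M'\le2/H$, so the cost is at most $\rho^2+1/n$. The number of message values is $(n+1)(M'+1)\le C_0n^6(1+1/\rho)^n$.

Finally, subtract the mean of the error, which is a known constant. Adding $P$ independent copies of this protocol proves (ii). ∎

## Appendix C: Proofs of Lemmas 5 and 6

**Lemma 5.** Let $\varphi$ be the density of $\mathcal N(0,I/\beta)$. The conditioning event has probability at least $1/2$. On this event $\langle w,z\rangle-\|z\|^2/2\le5/2$, so
$$a_z\le2e^{5\beta/2}\varphi .$$
Let $\kappa$ be the uniform density on the cube $[-n^{-1/2},n^{-1/2}]^n\subseteq\mathcal K$. On this cube $\|w-z\|\le2$, so $a_z(w)\ge(\beta/2\pi)^{n/2}e^{-2\beta}$. Since $\beta\ge2$,
$$a_z\ge n^{-n/2}e^{-2\beta}\kappa .$$
Put
$$H=4e^{5\beta/2},\qquad J=\big\lceil H\big(2\beta+\tfrac n2\ln n\big)\big\rceil,\qquad q=(1-1/H)^J .$$
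Then $q\le n^{-n/2}e^{-2\beta}\le1/2$.

The seed contains independent vectors $W_0\sim\kappa$ and $W_1,\dots,W_J\sim\varphi$. For $j\ge1$, the worker accepts $W_j$ with probability
$$\frac{a_z(W_j)-q\kappa(W_j)}{(1-q)H\varphi(W_j)}\in[0,1].$$
It sends the first accepted index, or $0$ if there is none. Each index is accepted with probability $1/H$, so $0$ is sent with probability $q$. The selected vector has density $(a_z-q\kappa)+q\kappa=a_z$. The number of message values is $J+1\le Hn^2(2\beta+1)\le8n^2e^{3\beta}$. ∎

**Lemma 6.** Let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$. The seed contains a vector $v$ with density $\varphi_s(v)e^{L\|v\|/s^2}/\mathcal Z$. For $G\sim\mathcal N(0,I)$, Gaussian concentration of the $1$-Lipschitz function $\|G\|$ gives
$$\mathcal Z=\mathbb Ee^{L\|G\|/s}\le\exp\!\big(L\sqrt n/s+L^2/(2s^2)\big).\tag{2}$$
A worker sends $1$ exactly when it passes all of the following tests, which use independent randomness.

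*Individual tests.* Worker $p$ passes with probability
$$\exp\!\Big(\big(\langle v,c_p\rangle-L_p\|v\|-\tfrac12\|c_p\|^2\big)/s^2\Big)\le1.$$

*Pair tests.* A Poisson number of tests turns a probability into an exponential, a familiar device in exact simulation [16]. For each pair $p<q$ with $L_pL_q>0$, the seed contains a Poisson number, of mean $8L_pL_q/s^2$, of independent copies of $(\chi_+,\chi_-)$. For every copy, worker $p$ checks that $\chi_+(c_p/L_p)=1$, and worker $q$ checks that $\chi_-(c_q/L_q)=-1$. By Lemma 2, all checks of this pair pass with probability
$$\exp\!\left(-\frac{8L_pL_q}{s^2}\Big(\frac34+\frac{\langle c_p,c_q\rangle}{8L_pL_q}\Big)\right)=\exp\!\left(-\frac{6L_pL_q+\langle c_p,c_q\rangle}{s^2}\right).$$
The right side is also correct when $L_pL_q=0$.

Put $c=\sum_pc_p$. Multiply the density of $v$ by all the passing probabilities, and use $\frac12\|c\|^2=\frac12\sum_p\|c_p\|^2+\sum_{p<q}\langle c_p,c_q\rangle$. The product is
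$$\eta\,\varphi_s(v)\,e^{(\langle v,c\rangle-\|c\|^2/2)/s^2}=\eta\,\varphi_s(v-c),\qquad\text{where}\quad \eta=\mathcal Z^{-1}e^{-6\sum_{p<q}L_pL_q/s^2}.$$
This proves P2 and identifies the success probability. The bound in P1 follows from (2) and $6\sum_{p<q}L_pL_q\le3L^2$. ∎

## Appendix D: Proof of Theorem 7

**The algorithm is well defined.** If $|\xi_p|>2$, then $\|c_p\|\le|\xi_p|+2\le L_p$, so Lemma 6 applies. For such $p$ we also have $L_p\le\xi_p^2$ and $L_p^2=4\xi_p^2$. The choice of $s$ gives $\sqrt n/s\le\beta/8$ and $16P/s^2\le\beta/8$. Since $L^2\le P\sum_pL_p^2$, property P1 yields
$$\eta(\xi)^{-1}\le\prod_{p:\,|\xi_p|>2}e^{\beta\xi_p^2/4}.$$
Under $\Gamma$, put $q=\Pr(|\xi_1|\le2)$ and
$$r=\mathbb E\big[e^{\beta\xi_1^2/4};\,|\xi_1|>2\big]=\sqrt2\,\Pr\big(|\mathcal N(0,2/\beta)|>2\big)\le\sqrt2\,e^{-\beta}\le\frac{\sqrt2}{8P}.$$
The integral in (1) is at most $(q+r)^P-q^P\le(1+r)^P-1<1$. The bound on $M$ follows from Lemma 5 and the one extra bit.

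**The law of the error.** Condition on $w_1,\dots,w_P$. By P1, the event that $\xi$ is drawn and all bits equal $1$ has measure $\Gamma(d\xi)$ on $\mathcal E$. On that event, P2 gives $v\sim\mathcal N(\sum_pc_p(\xi),s^2I)$. With the remaining probability $\Gamma(\mathcal E^c)$, we have $v\sim\mathcal N(0,s^2I)$.

All $c_p(\xi)$ vanish outside $\mathcal E$. Hence $\hat S-\sum_py_p$ has the same law as
$$\sum_p\big(w_p+c_p(\xi)\big)+sG,$$
where $\xi\sim\Gamma$, $G\sim\mathcal N(0,I)$ and the $w_p$ are all independent.

The summands here are independent. The component of $w_p-z_p$ orthogonal to $u_p$ is centered Gaussian with variance $1/\beta$ in every direction. Its component along $u_p$ is an independent $\mathcal N(0,1/\beta)$ variable conditioned on $[-2,2]$. Adding $c_p(\xi)$ replaces that component by $\xi_p$ exactly when $|\xi_p|>2$, which restores the unconditioned Gaussian law.

Thus $w_p+c_p(\xi)\sim\mathcal N(z_p,I/\beta)$, and $e\sim\mathcal N(0,(s^2+P/\beta)I)$. ∎

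## Appendix E: Proofs of Lemmas 8 and 9

**Lemma 8.** For a scalar $W\sim\mathcal N(0,\tau)$ we have $\hat\gamma(\theta)=\mathbb E\cos(W\|\theta\|)$. For $0<\delta<1$ and $\zeta\in\mathbb C^n$, define
$$F(\zeta)=\mathbb E\big[\cos(W\omega);\,|W|\le1-\delta\big],\qquad\text{where }\omega^2=\textstyle\sum_j\zeta_j^2 .$$
Since the cosine is even, $F$ is well defined and entire. Moreover,
$$2(\operatorname{Im}\omega)^2=|\omega^2|-\operatorname{Re}\omega^2\le2\|\operatorname{Im}\zeta\|^2,$$
so $|F(\zeta)|\le e^{(1-\delta)\|\operatorname{Im}\zeta\|}$. By the Paley–Wiener–Schwartz theorem [17, Thm. 7.3.1], an entire function with this bound is the Fourier transform of a distribution supported in $(1-\delta)\mathcal K$.

Let $\nu$ be the convolution of that distribution with a smooth even probability density $\psi$ supported in $\delta\mathcal K$. Then $\nu$ is smooth and supported in $\mathcal K$, and $|\hat\nu|=|F\hat\psi|\le1$ on $\mathbb R^n$. Since $|1-\hat\psi(\theta)|\le\delta\|\theta\|$,
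$$|\hat\nu-\hat\gamma|\le\Pr(|W|>1-\delta)+\delta\sup_{t\ge0}te^{-\tau t^2/2}.$$
As $\delta\to0$, the right side tends to $\Pr(|W|\ge1)\le\varepsilon/2$. Any sufficiently small $\delta$ works. ∎

**Lemma 9.** Choose $r$ such that $\int_{\|z\|>r}|\nu-\gamma|\le\varepsilon/2$. Choose $Q$ so large that $Q'=Q+[-r,r]^n$ has volume at most $2|Q|$. For $y\in Q$, replacing every $A_m$ by $A_m\cap Q'$ changes the sum over $m$ by at most $\varepsilon/2$.

Let $f_m(y)$ be the inner integral after this replacement. The Fourier transform of $e^{i\langle\theta,\cdot\rangle}(\nu-\gamma)$ is bounded by $\varepsilon$. Plancherel's theorem therefore gives $\int|f_m|^2\le\varepsilon^2|A_m\cap Q'|$. By the Cauchy–Schwarz inequality,
$$\frac1{|Q|}\int_Q\sum_m|f_m|\le\left(\frac M{|Q|}\sum_m\int|f_m|^2\right)^{1/2}\le\sqrt{2M}\,\varepsilon .$$
Finally, $\sqrt{2M}+\frac12\le2\sqrt M$. ∎

## Appendix F: Proof of Theorem 10

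Assume $V<\infty$, and let $\mu$ be the law of the error. Put
$$\frac1\tau=B+2\ln(480Pn^2),\qquad N=Pn\tau,\qquad\alpha=\frac N{N+V},\qquad\delta=5P\sqrt M\varepsilon=\frac1{48n^2}.$$
Take $\nu$ and $Q$ from Lemmas 8 and 9. In case (a), draw $y_1,\dots,y_P$ independently and uniformly from $Q$. In case (b), let them all equal one uniform point of $Q$.

Run the protocol on $g_p=y_p+z_p$, where the $z_p\sim\gamma$ are independent of each other and of $(y,U)$. These inputs need not be admissible. Write $Z=\sum_pz_p$ and $R=\hat S-\sum_py_p$. Note that $R$ is a function of $T$.

**Step 1: extending exactness to Gaussian inputs.** Let $e'\sim\mu$ be independent of $Z$, and put $X=(1-\alpha)Z-\alpha e'$. We show that, for every $\theta\in\mathbb R^n$,
$$\big|\mathbb Ee^{i\langle\theta,Z-\alpha R\rangle}-\mathbb Ee^{i\langle\theta,X\rangle}\big|\le\delta.\tag{3}$$

Fix $\theta$. For $f\in\{\nu,\gamma\}$, define
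$$\Phi_f(y)=\mathbb E_U\int e^{i\langle\theta,Z-\alpha R\rangle}\prod_pf(z_p)\,dz_p,$$
$$h^f_{p,k}(y_p,U)=\int\mathbf 1\{m_p(y_p+z,U)=k\}\,e^{i\langle\theta,z\rangle}f(z)\,dz .$$
Splitting the first integral according to the messages gives
$$\Phi_f(y)=\mathbb E_U\sum_{k_1,\dots,k_P}e^{-i\alpha\langle\theta,R(y,U,k_1,\dots,k_P)\rangle}\prod_ph^f_{p,k_p}(y_p,U).$$
Put $d_p(y_p,U)=\sum_k|h^\nu_{p,k}-h^\gamma_{p,k}|$. Write $h^\nu=h^\gamma+(h^\nu-h^\gamma)$, expand the product, and use $\sum_k|h^\gamma_{p,k}|\le1$. This yields
$$|\Phi_\nu(y)-\Phi_\gamma(y)|\le\mathbb E_U\prod_p\big(1+d_p(y_p,U)\big)-1.\tag{4}$$
For each fixed $U$, Lemma 9 shows that the mean of $d_p$ over $y_p\in Q$ is at most $2\sqrt M\varepsilon$.

The function $\nu$ is supported in $\mathcal K$, and $R-Z$ has law $\mu$ whenever all $z_p\in\mathcal K$. Therefore
$$\Phi_\nu(y)=\hat\mu(-\alpha\theta)\,\hat\nu\big((1-\alpha)\theta\big)^P.\tag{5}$$
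In particular $|\Phi_\nu|\le1$, so the left side of (4) is also at most $2$. We now use $\min\{2,e^t-1\}\le2t$ for $t\ge0$.

- In case (a), average (4) over the independent $y_p$ before averaging over $U$. The result is at most $e^t-1$ with $t=2P\sqrt M\varepsilon$.
- In case (b), fix $y$. Independence of the seeds bounds (4) by $e^{t(y)}-1$, where $t(y)=\sum_p\mathbb E_Ud_p(y_p,U)$. The mean of $t(y)$ is at most $2P\sqrt M\varepsilon$.

In both cases $\mathbb E_y|\Phi_\nu-\Phi_\gamma|\le4P\sqrt M\varepsilon$. Replacing $\hat\nu$ by $\hat\gamma$ in (5) changes its value by at most $P\varepsilon$ and gives the characteristic function of $X$. Since $\mathbb E_y\Phi_\gamma=\mathbb Ee^{i\langle\theta,Z-\alpha R\rangle}$, this proves (3).

**Step 2: from characteristic functions to variances.** We have no bound on the moments of $R$ for these inputs, so we use a bounded loss. Put
$$\lambda=\frac1{24nN},\qquad w=\mathbb Ee^{-\lambda\|Z-\alpha R\|^2},\qquad D'=\mathbb E\|X\|^2=\frac{NV}{N+V}.$$
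For $\theta\sim\mathcal N(0,2\lambda I)$ we have $\mathbb E_\theta e^{i\langle\theta,x\rangle}=e^{-\lambda\|x\|^2}$. Averaging (3) over $\theta$ gives
$$w\ge\mathbb Ee^{-\lambda\|X\|^2}-\delta\ge1-\lambda D'-\delta.\tag{6}$$

Let $Z^*$ be a conditionally independent copy of $Z$ given $T$. Since $R$ is a function of $T$, two applications of the Cauchy–Schwarz inequality give
$$w^2\le\mathbb E_\theta\big|\mathbb Ee^{i\langle\theta,Z-\alpha R\rangle}\big|^2\le\mathbb E_\theta\,\mathbb E\big|\mathbb E[e^{i\langle\theta,Z\rangle}\mid T]\big|^2=\mathbb Ee^{-\lambda\|Z-Z^*\|^2}.$$
With $D$ as in Lemma 1, we have $\mathbb E\|Z-Z^*\|^2=2D$. Also $\mathbb E\|Z-Z^*\|^4\le16\,\mathbb E\|Z\|^4\le48N^2$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ now gives
$$2w-1\le w^2\le1-2\lambda D+24\lambda^2N^2.\tag{7}$$

Combining (6), (7) and Lemma 1,
$$\frac{NV}{N+V}=D'\ge D-12\lambda N^2-\frac\delta\lambda=D-\frac Nn\ge N\left(1-\frac{2B+1}n\right).$$
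Hence $N/(N+V)\le(2B+1)/n$, that is, $V\ge N\big(n/(2B+1)-1\big)$. ∎

## Appendix G: Proof of Theorem 3

Take $C$ large. Since $2B\le n\ln2$ and $n\ge2C$, we have $2B+1\le3n/4$.

**Informed protocols.** Theorem 4(i) and the inequality $e^t-1\le2t$ on $[0,1]$ give $V\ge n^2/(12B^2)$.

For the other term, take $y=0$ and let the $z_p$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, so that $N=P$ in Lemma 1. These inputs are admissible, so $e$ is independent of $Z$. The estimate $P\hat S/(P+V)$ of $Z$ then has mean squared error $PV/(P+V)$. By Lemma 1, this is at least $P(1-2B/n)$. Hence
$$V\ge P\left(\frac n{2B}-1\right)\ge\frac{Pn}{8B}.$$

For the upper bound, apply Theorem 7 with $\beta=B/4$. For large $C$ we have $\beta\ge\ln(8P)$ and $16n^2e^{3\beta}\le M$. The cost is $64n^2/\beta^2+129Pn/\beta$.

**Blind protocols.** In Theorem 4(ii), choose $\rho$ so that $C_0n^6(1+1/\rho)^n=M$. Then $\rho\le n/(B-\ln(C_0n^6))$. Together with Theorem 10, this gives
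$$\frac{Pn}{B+2\ln(480Pn^2)}\left(\frac n{2B+1}-1\right)\le V_{\rm blind}\le\frac{Pn^2}{(B-\ln(C_0n^6))^2}+\frac Pn .$$
For large $C$, both sides are $\Theta(Pn^2/b^2)$. If $b/\log(2nP)\to\infty$ and $b/n\to0$, they are asymptotic to $Pn^2/(2B^2)$ and $Pn^2/B^2$, respectively. ∎
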